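# On the Number of Local Minimizers in the Control of the Coefficient Function of a Vibrating String

Claude

*Autonomous unpublished manuscript*

This paper studies how many controls can satisfy the necessary condition for optimality when a string is controlled by its potential, with final-time observation and $W_2^1$ regularization. Let the initial data and the target lie in unit balls, and fix the regularization parameter $\alpha$ and a small $\varepsilon>0$. For large final time $T$, the largest possible number of $\varepsilon$-separated stationary controls is shown to be $\exp(\Theta(T^{2/7}))$. The same order is reached by nonoptimal strict local minimizers. At resolution $\varepsilon=T^{-1/6}$ the number is $\exp(\Theta(T^{1/3}))$, and the exponent $1/3$ does not increase at finer polynomial resolutions. Moreover, for large $T$, the threshold of $\alpha$ above which the optimal control is unique for all such data has exact order $T^2$.

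## 1. Introduction

Coefficient control problems for wave equations are usually treated by computing the gradient of a regularized cost functional and looking for a control that satisfies the first-order necessary condition. The value of this procedure depends on how many controls satisfy that condition. The works closest to this question are the following.

İğret Araz and Subaşi [1] have controlled the function $q(x)$ in the problem

$$
\begin{aligned}
&u_{tt}-u_{xx}+q(x)u=0,\quad (x,t)\in(0,l)\times(0,T),\\
&u(x,0)=\varphi_1(x),\quad u_t(x,0)=\varphi_2(x),\quad u(0,t)=u(l,t)=0
\end{aligned}\tag{1}
$$

with the functional

$$
J_\alpha(q)=J(q)+\alpha\|q-r\|^2_{W_2^1(0,l)},\qquad J(q)=\int_0^l[u(x,T;q)-y(x)]^2dx. \tag{2}
$$

They have computed the gradient, proved its Lipschitz continuity, and derived a necessary condition. Their uniqueness statement rests on a theorem of Goebel [2], which covers a dense set of initial guesses $r$.

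Pighin [3] has considered, in a ball $B$, the semilinear problem

$$
-\Delta z+f(z)=0,\quad z|_{\partial B}=v,\qquad \|v\|^2_{L_2(\partial B)}+\beta\|z-z_d\|^2_{L_2(B)}\to\min. \tag{3}
$$

For a class of nonlinearities, he has constructed targets with at least two global minimizers and targets with nonglobal local minimizers.

Christof and Hafemeyer [4] have studied the abstract functional

$$
\|S(v)-y_d\|^p+\|v-v_d\|^p,\qquad 1<p<\infty, \tag{4}
$$

in uniformly convex and uniformly smooth spaces. If $S$ is weakly continuous and not affine, some pair $(y_d,v_d)$ gives more than one global minimizer.

Symes [5] has examined the recovery of a constant slowness $m$ and a short wavelet $w$ from a trace $d$ at distance $\varrho$, using the functional

$$
\int\Big|\frac{w(t-m\varrho)}{4\pi\varrho}-d(t)\Big|^2dt. \tag{5}
$$

He has proved that there are local minimizers far from the solution, an effect known in seismology as cycle skipping. In the opposite direction, Barucq, Chavent, and Faucher [6] have estimated the size of regions in which a least-squares functional has only one stationary point.

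These results show that multiple minimizers occur, or exclude them locally, but do not determine their number. Exponentially many minima have been built from independent coordinates in other settings, for example by Auer, Herbster, and Warmuth [7]. We know of no earlier matching upper and lower bounds for a hyperbolic coefficient problem.

## 2. Statement of the Problem

We take $l=\pi$, $T\ge1$, and $\alpha>0$, and minimize (2) subject to (1) on the admissible set of [1]:

$$
Q=\{q\in W_2^1(0,\pi):\ q_1\le q(x)\le q_2,\ \|q\|_{W_2^1}\le q_3\}. \tag{6}
$$

We assume $0<q_1<q_2$ and $q_3>q_1\sqrt\pi$. Then $Q$ contains a closed $W_2^1$ ball of some radius $R_0\le1$ centred at a constant $\rho$. The initial guess $r\in W_2^1(0,\pi)$ is arbitrary. Throughout, the other data satisfy

$$
\varphi_1(0)=\varphi_1(\pi)=0,\qquad \|\varphi_1\|_{W_2^1}\le1,\quad\|\varphi_2\|_{L_2}\le1,\quad\|y\|_{L_2}\le1. \tag{7}
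$$

Let $(\cdot,\cdot)$ be the inner product of $L_2(0,\pi)$. Put $\chi_0=\pi^{-1/2}$ and, for $n\ge1$, $\chi_n=\sqrt{2/\pi}\cos nx$ and $s_n=\sqrt{2/\pi}\sin nx$. We use the norms

$$
\|v\|_s^2=\sum_{k\ge0}(1+k^2)^s\hat v_k^2,\qquad \hat v_k=(v,\chi_k). \tag{8}
$$

Thus $\|\cdot\|_0$ is the $L_2$ norm, $\|\cdot\|_1$ is the $W_2^1$ norm with inner product $(\cdot,\cdot)_1$, and $\|\cdot\|_{-s}$ is dual to $\|\cdot\|_s$. The positive constants $C,c,c_i,T_0,M_0,\varepsilon_0$ and those in $O(\cdot)$ depend only on $q_1,q_2,q_3$. The values of $C$ and $c$ may change from line to line.

A control $q\in Q$ is *stationary* if it satisfies the necessary condition of [1],

$$
(J_\alpha'(q),p-q)_1\ge0\qquad\text{for all }p\in Q. \tag{9}
$$

A set of controls is *$\varepsilon$-separated* if its elements are at mutual distance at least $\varepsilon$ in $W_2^1$. Let $\mathcal N$ be the largest size of an $\varepsilon$-separated set of stationary controls, over all $r$ and all data (7). Define

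$$
K=\Big(\frac{T^2}{\alpha}\Big)^{1/6},\qquad M=\min\Big\{\Big(\frac{T}{\alpha\varepsilon}\Big)^{2/7},K\Big\},\qquad \varepsilon_*=(\alpha^5T^2)^{-1/12}. \tag{10}
$$

The two terms of the minimum coincide at $\varepsilon=\varepsilon_*$. Our main result is that

$$
cM\le\log\mathcal N\le CM\Big(1+\log_+\frac{\varepsilon_*}{\varepsilon}\Big) \tag{11}
$$

whenever $M\ge M_0$ and $\max\{\varepsilon,\varepsilon_*\}\le\varepsilon_0$, where $\log_+=\max\{\log,0\}$. Within this range, the bounds match in all three parameters when $\varepsilon\ge\varepsilon_*$. We do not decide whether the logarithm is needed when $\varepsilon<\varepsilon_*$. The data realizing the lower bound depend on the parameters, but fixed data achieve the rate $T^{2/7}$ up to a power of $\log T$.

Section 3 contains the spectral estimates. Section 4 gives an example with two optimal controls. Sections 5 and 6 estimate the first and second derivatives of the functional. The upper bound in (11) is proved in Section 7 and the lower bound in Section 8.

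## 3. Solvability of the Problem and Spectral Estimates

For $q\in Q$, let $A=A_q$ be the operator $-d^2/dx^2+q$ with Dirichlet conditions. Denote its eigenvalues by $\lambda_n=\omega_n^2$, $\omega_n>0$, and its normalized eigenfunctions by $e_n$, with $e_n'(0)>0$. The eigenvalues are simple, and $\lambda_n$ and $e_n$ depend analytically on $q\in L_2$ [8, Chapter 2]. Moreover,

$$
\lambda_n'(q)v=(v,e_n^2),\qquad n^2+q_1\le\lambda_n\le n^2+q_2,\qquad \omega_{n+1}-\omega_n\ge c. \tag{12}
$$

The first relation is in [8] and the second is the min-max principle. The third follows from the second for large $n$. For the remaining $n$ it follows from simplicity and the compactness of $Q$ in $C[0,\pi]$.

Let $Y_1,Y_2$ solve $-Y''+qY=\lambda_nY$ with $(Y(0),Y'(0))=(1,0)$ and $(0,1)$, respectively. Their Volterra equations and $\omega_n=n+O(1/n)$ give the standard uniform estimates

$$
(Y_1-\cos nx)^{(j)},\quad(nY_2-\sin nx)^{(j)},\quad(e_n-s_n)^{(j)}\ =\ O(n^{j-1}) \tag{13}
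$$

for $j=0,1$ [8, Chapters 1 and 2]. The equation $Y''=-n^2Y+(q+n^2-\lambda_n)Y$ extends (13) to $j=2$. Differentiating it once extends (13) to $j=3$ in the $L_2$ norm.

The generalized solution of (1) is

$$
u(\cdot,t)=\sum_{n\ge1}\Big[(\varphi_1,e_n)\cos\omega_nt+(\varphi_2,e_n)\frac{\sin\omega_nt}{\omega_n}\Big]e_n. \tag{14}
$$

Put $w=u(\cdot,T)-y$, and let $u_n,\dot u_n,w_n$ be the coefficients of $u(\cdot,T),u_t(\cdot,T),w$ in the basis $e_n$. By (13),

$$
\omega_n(\varphi_1,e_n)=\omega_n^{-1}[(\varphi_1',e_n')+(q\varphi_1,e_n)]=(\varphi_1',\chi_n)+O(1/n).
$$

Hence the numbers $\sigma_n=|(\varphi_1',\chi_n)|+|(\varphi_2,s_n)|+|(y,s_n)|+1/n$, which do not depend on $q$ or $T$, satisfy

$$
n|u_n|+|\dot u_n|+|w_n|\le C\sigma_n,\qquad\sum_n\sigma_n^2\le C. \tag{15}
$$

**Lemma 1.** *For $q\in Q$ and $v\in W_2^1$,*

$$
\Big|(v,e_n^2)-\frac{\hat v_0}{\sqrt\pi}+\frac{\hat v_{2n}}{\sqrt{2\pi}}\Big|\le C\min\{n^{-2}\|v\|_1,\ n\|v\|_{-2},\ n^2\|v\|_{-3}\}. \tag{16}
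$$

*Consequently, for $p,q\in Q$ and $v=q-p$,*

$$
\lambda_n(q)-\lambda_n(p)=\frac{\hat v_0}{\sqrt\pi}-\frac{\hat v_{2n}}{\sqrt{2\pi}}+O(n^{-2}\|v\|_1). \tag{17}
$$

*Proof.* The left side of (16) is $|(v,f)|$ with $f=e_n^2-s_n^2$. By (13), $\|f^{(j)}\|_0\le Cn^{j-1}$ for $j\le3$. Since $f'(0)=f'(\pi)=0$, we have $\|f\|_2=\|f-f''\|_0\le Cn$ and $\|f\|_3=\|f-f''\|_1\le Cn^2$. This gives the last two bounds.

For the first bound, let $E=(e_n')^2+(\lambda_n-q)e_n^2$. Then $E'=-q'e_n^2$, so $E=E(0)+O(1)$. Integrating the identity $(e_ne_n')'=E-2(\lambda_n-q)e_n^2$ gives

$$
2n^2\int_0^xe_n^2=E(0)x-e_n(x)e_n'(x)+O(1).
$$

Taking $x=\pi$ shows that $E(0)=2n^2/\pi+O(1)$. Also $2n^2\int_0^xs_n^2=2n^2x/\pi-s_ns_n'$, and $e_ne_n'-s_ns_n'=O(1)$. Thus $\int_0^xf=O(n^{-2})$. This primitive vanishes at both ends, so integration by parts gives the first bound.

Formula (17) follows by integrating $\lambda_n'$ along the segment from $p$ to $q$. □

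The next lemma provides directions that move one eigenvalue at a time, to first order. The biorthogonality is classical [8, Chapter 2]; we include its proof to fix the normalization.

**Lemma 2.** *The functions $g_n=-2(Y_1Y_2)'$ satisfy*

$$
(g_n,e_m^2)=\delta_{mn},\qquad\|g_n+2\cos2nx\|_1\le C,\qquad\|g_n\|_{-1}\le C/n. \tag{18}
$$

*Proof.* Let $W_i=Y_i'e_m-Y_ie_m'$, so that $W_i'=(\lambda_m-\lambda_n)Y_ie_m$. Integration by parts gives

$$
-(g_n,e_m^2)=\int_0^\pi(Y_2e_mW_1+Y_1e_mW_2)\,dx.
$$

For $m\ne n$ the integrand is $(W_1W_2)'/(\lambda_m-\lambda_n)$, and $W_2$ vanishes at both ends. For $m=n$ we have $e_n=e_n'(0)Y_2$, $W_2=0$, and $W_1=-e_n'(0)$, so the integral is $-1$.

By (13), the $j$th derivative of $Y_1Y_2-(2n)^{-1}\sin2nx$ is $O(n^{j-2})$ for $j\le2$, which gives the second assertion. The third holds because $Y_1Y_2=O(1/n)$ and $Y_1Y_2$ vanishes at both ends. □

## 4. Existence and Nonuniqueness of the Optimal Solution

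Duhamel's formula gives $\|u(\cdot,T;q)-u(\cdot,T;p)\|_0\le CT\max|q-p|$ on $Q$. The set $Q$ is weakly compact, and weak convergence in $Q$ implies uniform convergence. Hence $J$ and the eigenvalues are weakly continuous on $Q$, and $J_\alpha$ attains its minimum on every nonempty weakly closed subset of $Q$.

An optimal control therefore exists for every $r$. Uniqueness can fail even for very large $\alpha$. The proof is a continuity argument in the spirit of [3].

**Theorem 3.** *There are $T_0,c_1>0$ with the following property. Let $\varphi_1=s_1/2$ and $\varphi_2=y=0$. If $T\ge T_0$ and $0<\alpha\le c_1T^2$, then for some constant $r\in Q$ there are at least two optimal controls.*

*Proof.* By positivity of $e_1$ and compactness, $(s_1,e_1)\ge c$ on $Q$. Thus (14) gives

$$
J(q)\ge c\cos^2(T\omega_1(q)),\qquad J(p)=\tfrac14\cos^2\big(T\sqrt{1+p}\big)\ \text{ for constant }p. \tag{19}
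$$

Let $r$ be a constant with $|r-\rho|\le R_0/4$. For large $T$ there is a constant $p\in Q$ with $|p-r|\le C/T$ and $J(p)=0$. Every optimal $q$ therefore satisfies $J(q)+\alpha\|q-r\|_1^2\le C\alpha/T^2$. For small $c_1$ this yields

$$
T\omega_1(q)\notin\pi\mathbb Z,\qquad T\omega_1(q)=T\sqrt{1+r}+O(1). \tag{20}
$$

Suppose that the optimal control $q_r$ is unique for all these $r$. If $r_i\to r$, every weak limit point of $q_{r_i}$ is optimal for $r$, so $r\mapsto T\omega_1(q_r)$ is continuous. For large $T$, the second relation in (20) shows that its range is an interval of length greater than $\pi$. This contradicts the first relation. □

## 5. Gradient of the Functional

In [1] the gradient is written as $J_\alpha'(q)=\xi(q)+2\alpha(q-r)$, where $\xi(q)$, the gradient of $J$ in $W_2^1$, solves a second adjoint problem. Here we separate the part of $\xi$ that grows with $T$ from a bounded remainder. We use the classical splitting of a perturbation into a diagonal part and a commutator.

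Fix $q\in Q$ and $v\in W_2^1$. Let $\mathcal H$ be the complex space $\mathring W_2^1\times L_2$ with squared norm $\int(|f'|^2+q|f|^2+|g|^2)dx$. The operator $L(f,g)=(g,-Af)$ generates a unitary group $U(t)$ on $\mathcal H$. With $e_{-n}=e_n$ and $\omega_{-n}=-\omega_n$, the vectors

$$
\Phi_n=2^{-1/2}\big(e_n/(i\omega_n),\,e_n\big),\qquad n\in\mathbb Z\setminus\{0\},
$$

form an orthonormal basis, and $L\Phi_n=i\omega_n\Phi_n$.

Put $z_0=(\varphi_1,\varphi_2)$ and $B(f,g)=(0,-vf)$. Define $\Pi:\mathcal H\to L_2$ by $\Pi(f,g)=f$. Since $B$ is bounded, iterating Duhamel's formula shows that the final state is analytic in the control, with

$$
u(\cdot,T;q+\tau v)=\Pi\big[U(T)+\tau\Gamma(T)+\tau^2\Gamma_2+\cdots\big]z_0, \tag{21}
$$

$$
\Gamma(t)=\int_0^tU(t-s)BU(s)\,ds,\qquad\Gamma_2=\int_0^TU(T-t)B\Gamma(t)\,dt.
$$

The matrix of $B$ in the basis $\Phi_n$ is $B_{mn}=i(v,e_me_n)/(2\omega_n)$. Let $D$ be its diagonal part. Let $X$ be the matrix with zero diagonal and

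$$
X_{mn}=\frac{(v,e_me_n)}{2\omega_n(\omega_m-\omega_n)},\qquad m\ne n.
$$

Integrating each matrix entry gives

$$
\Gamma(t)=tU(t)D+U(t)X-XU(t). \tag{22}
$$

**Lemma 4.** *For all $t$, the operator norms satisfy $\|D\|+\|X\|+\|\Pi U(t)B\|\le C\|v\|_{-1}$.*

*Proof.* The bound for $D$ follows from $\|e_n^2\|_1\le C|n|$.

Next, $\Pi U(t)B(f,g)=-A^{-1/2}\sin(tA^{1/2})(vf)$. Its integral against $\psi\in L_2$ is $-\int vf\,A^{-1/2}\sin(tA^{1/2})\psi\,dx$. Since $W_2^1$ is an algebra, this is at most $C\|v\|_{-1}\|f\|_1\|\psi\|_0$ in modulus.

For $X$ we use the inequality of Montgomery and Vaughan [9]: if the real numbers $\omega_n$ are at mutual distance at least $\gamma$, the matrix with zero diagonal and entries $1/(\omega_m-\omega_n)$ has norm at most $\pi/\gamma$ on $\ell_2$. By (12) it applies with $\gamma=c$.

Let $a,b$ be finitely supported unit vectors in $\ell_2$. Then

$$
\sum X_{mn}a_nb_m=\frac12\int_0^\pi vF\,dx,\qquad F=\sum_{m\ne n}\frac{a_nb_me_ne_m}{\omega_n(\omega_m-\omega_n)}.
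$$

With $\tilde e_n=e_n'/\omega_n$, differentiation gives

$$
F'=\sum_{m\ne n}a_nb_m\frac{\tilde e_ne_m+e_n\tilde e_m}{\omega_m-\omega_n}+\Big(\sum_n\frac{a_ne_n}{\omega_n}\Big)\Big(\sum_mb_m\tilde e_m\Big)-\sum_n\frac{a_nb_ne_n\tilde e_n}{\omega_n}.
$$

The functions $e_n,\tilde e_n$ are uniformly bounded. Hence the last term is bounded, and so is the first, by the Montgomery–Vaughan inequality at each $x$. In the middle term, the first factor is uniformly bounded by the Cauchy–Schwarz inequality. The second factor is bounded in $L_2$, because the functions $e_m/\omega_m$, $m\ge1$, are orthonormal for the form $\int(|f'|^2+q|f|^2)dx$. As $F(0)=0$, we get $\|F\|_1\le C$, which proves the bound for $X$. □

The operator $D$ commutes with $U(t)$. On the span of $\Phi_n,\Phi_{-n}$, where $n\ge1$, we have

$$
D=\frac{(v,e_n^2)}{2\lambda_n}L,\qquad D^2=-\frac{(v,e_n^2)^2}{4\lambda_n}. \tag{23}
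$$

Since $(\xi(q),v)_1=2(w,\Pi\Gamma(T)z_0)$, Lemma 4 and (22) yield

$$
(\xi(q),v)_1=T\sum_{n\ge1}\frac{w_n\dot u_n}{\lambda_n}(v,e_n^2)+O(\|v\|_{-1}). \tag{24}
$$

We now reorder the cosine basis according to the data. For $k\ge0$ put $\nu_k=(1+k)^{-1}+\sigma_{k/2}^2$, where the second term is present only for even $k\ge2$. By (15), at most $C/t$ of these numbers are $\ge t$, for any $t>0$. Hence there is an enumeration $k_1,k_2,\dots$ of the nonnegative integers, independent of $q$, with $\nu_{k_j}\le C/j$. Set

$$
v_j=(1+k_j^2)^{1/2}\hat v_{k_j},\qquad[v]_s^2=\sum_{j\ge1}j^{-2s}v_j^2.
$$

The $v_j$ are orthonormal coordinates in $W_2^1$. The bound on $\nu_{k_j}$ gives

$$
\|v\|_{1-s}\le C[v]_s\quad(s=2,3,4),\qquad\sum_n\sigma_n^2n^{-s}\hat v_{2n}^2\le C[v]_{(s+3)/2}^2\quad(s=3,4). \tag{25}
$$

By (16), $|(v,e_n^2)|\le C(|\hat v_{2n}|+n^2\|v\|_{-3})$. By (15) and the Cauchy–Schwarz inequality, the sum in (24) is therefore at most $C(\sum\sigma_n^2n^{-4}\hat v_{2n}^2)^{1/2}+C\|v\|_{-3}$ in modulus. Thus

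$$
|(\xi(q),v)_1|\le C\big(T[v]_{7/2}+[v]_2\big)\qquad\text{for all }q\in Q. \tag{26}
$$

## 6. Lipschitz Continuity of the Gradient and Uniqueness

In this section we show that $J_\alpha$ is convex along a fixed subspace of codimension $O(K)$ when $\alpha T\ge1$.

**Theorem 5.** *The gradient $J_\alpha'$ is Lipschitz on $Q$ with constant $CT^2+2\alpha$. Moreover, there is $c_2\ge1$ such that, if $\alpha T\ge1$,*

$$
J_\alpha''(q)[v,v]\ge\alpha\sum_{j\ge1}\Big(1-\Big(\frac{c_2K}{j}\Big)^6\Big)v_j^2\qquad(q\in Q,\ v\in W_2^1). \tag{27}
$$

*In particular, for $\alpha>c_2^6T^2$ there is exactly one stationary control, and it is the optimal one.*

By Theorem 3, the order $T^2$ in the last statement cannot be lowered. By (19), neither can the order $T^2$ of the Lipschitz constant.

*Proof.* The derivative of $U(T-t)\Gamma(t)$ is $U(T-t)BU(t)$. Integration by parts, (22), and Lemma 4 give

$$
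\int_0^TtU(T-t)BU(t)\,dt=T\Gamma(T)-\int_0^TU(T-t)\Gamma(t)\,dt=\frac{T^2}2U(T)D+O(T\|v\|_{-1}).
$$

Inserting (22) into $\Gamma_2$ and using Lemma 4 again, we obtain

$$
\Pi\Gamma_2=\tfrac12T^2\,\Pi U(T)D^2+O(T\|v\|_{-1}^2).
$$

By (21),

$$
J''(q)[v,v]=2\|\Pi\Gamma(T)z_0\|_0^2+4(w,\Pi\Gamma_2z_0). \tag{28}
$$

Both terms are $O(T^2\|v\|_1^2)$, which proves the Lipschitz bound.

For the lower bound, drop the first term of (28) and use (23) and (15):

$$
J''(q)[v,v]\ge-CT^2\sum_n\sigma_n^2n^{-3}(v,e_n^2)^2-CT\|v\|_{-1}^2.
$$

By (16), $(v,e_n^2)^2\le C(\hat v_{2n}^2+n^2\|v\|_{-2}^2)$. Hence (25) gives

$$
J''(q)[v,v]\ge-C\big(T^2[v]_3^2+T[v]_2^2\big).
$$

Now $T^2=\alpha K^6$, and $\alpha T\ge1$ implies $T\le\alpha K^4$. Therefore

$$
J_\alpha''(q)[v,v]\ge\alpha\sum_j\big(2-C(K/j)^6-C(K/j)^4\big)v_j^2.
$$

For large $c_2$ we have $Ct^6+Ct^4\le1+(c_2t)^6$ for all $t\ge0$, which gives (27).

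If $\alpha>c_2^6T^2$, then $\alpha T\ge1$ and $c_2K<1$, so $J_\alpha$ is strongly convex on $Q$. □

## 7. The Number of Solutions of the Necessary Condition

The upper bound combines volume estimates for ellipsoids, which are standard in metric entropy [10], with the idea of determining modes of Foias and Prodi [11].

**Theorem 6.** *Let $\alpha T\ge1$ and $\varepsilon>0$. For all data (7) and all $r$, every $\varepsilon$-separated set $S$ of stationary controls satisfies*

$$
\#S\le\exp\Big(c_3M\Big(1+\log_+\frac{\varepsilon_*}\varepsilon\Big)\Big). \tag{29}
$$

*Proof.* Consider an ellipsoid in $\mathbb R^m$ with semiaxes $\delta(m/j)^s$, $1\le j\le m$, where $s>0$ and $\delta\ge\eta>0$. A set of its points at mutual distance at least $\eta$ has at most

$$
(3\delta/\eta)^m(m^m/m!)^s\le(3e^s\delta/\eta)^m \tag{30}
$$

elements. Indeed, the open balls of radius $\eta/2$ about these points are disjoint and lie in the ellipsoid dilated by $3/2$.

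Let $p,q$ be stationary and $v=q-p$. Adding the two inequalities (9) gives $(J_\alpha'(q)-J_\alpha'(p),v)_1\le0$. The formula for $J_\alpha'$, and (27) integrated along the segment from $p$ to $q$, give respectively

$$
\|v\|_1\le\frac1{2\alpha}\|\xi(q)-\xi(p)\|_1,\qquad\|v\|_1^2\le\sum_j\Big(\frac{c_2K}j\Big)^6v_j^2. \tag{31}
$$

*Case 1: $\varepsilon\ge\varepsilon_*$.* Here $T/\alpha=\varepsilon M^{7/2}$ and $M\le K\le T^{1/2}$, so $1/\alpha\le\varepsilon M^2$. By (26) and duality, all the points $\xi(q)/(2\alpha)$ lie in one ellipsoid with semiaxes

$$
C\varepsilon\big((M/j)^{7/2}+(M/j)^2\big),\qquad j\ge1.
$$

For $q\in S$ these points are $\varepsilon$-separated, by (31).

Choose a constant $C'\ge2$ such that the semiaxes with $j>C'M$ are at most $\varepsilon/4$, and put $m=\lfloor C'M\rfloor$. If $m=0$, then $\#S\le1$. Otherwise $m\ge M$, and the first $m$ semiaxes are at most $C\varepsilon(m/j)^{7/2}$. The projections of the points to the first $m$ coordinates are at mutual distance at least $\varepsilon/2$. By (30), $\#S\le e^{CM}$.

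*Case 2: $\varepsilon<\varepsilon_*$.* Now $M=K$. If $c_2K<1$, then (31) gives $\#S\le1$. Otherwise put $m=\lceil2c_2K\rceil\le3c_2K$. In the second inequality of (31), the terms with $j>m$ contribute at most $\|v\|_1^2/64$. Absorbing them, we obtain

$$
\|v\|_1^2\le\sum_{j\le m}(m/j)^6v_j^2. \tag{32}
$$

In particular, a stationary control is determined by $m$ of its cosine coefficients.

Case 1, applied to a maximal $\varepsilon_*$-separated subset of $S$, shows that $S$ is covered by at most $e^{CK}$ balls of radius $\varepsilon_*$. The linear map $v\mapsto((m/j)^3v_j)_{j\le m}$ sends each ball to an ellipsoid with semiaxes $\varepsilon_*(m/j)^3$. By (32), it does not decrease distances on $S$. By (30), each ball contains at most $(3e^3\varepsilon_*/\varepsilon)^m$ points of $S$. This proves (29). □

## 8. Construction of the Local Minimizers

Local minimizers are stationary, so the next theorem completes the proof of (11). Every minimizer that it provides has a higher cost than the initial guess.

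**Theorem 7.** *There are $M_0,\varepsilon_0,c_4>0$ with the following property. If $M\ge M_0$ and $\max\{\varepsilon,\varepsilon_*\}\le\varepsilon_0$, there are data (7) and $r\in Q$ for which $J_\alpha$ has an $\varepsilon$-separated set of at least $e^{c_4M}$ strict local minimizers in the interior of $Q$. Each of them satisfies $J_\alpha(q)\ge J_\alpha(r)+\alpha\varepsilon^2$.*

A similar effect occurs when only $T$ varies, even for a linear initial velocity and target.

**Theorem 8.** *Let $\alpha>0$ and let $r$ be any interior point of $Q$. Take $\varphi_1=0$ and $\varphi_2=y=\phi$, where*

$$
\text{(a)}\ \ \phi=\delta\sum_{n\ge1}\frac{s_n}{\sqrt n\,\log(n+1)}\qquad\text{or}\qquad\text{(b)}\ \ \phi(x)=\delta x,
$$

*and $\delta>0$ is sufficiently small in terms of $\alpha$, $r$, and $Q$. Then there are $\varepsilon,\beta>0$, independent of $T$, such that for all large $T$ the functional has an $\varepsilon$-separated set of nonoptimal local minimizers of size at least*

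$$
\text{(a)}\ \ \exp\big(\beta T^{2/7}(\log T)^{-4/7}\big),\qquad\qquad\text{(b)}\ \ \exp\big(\beta T^{2/9}\big).
$$

Both theorems follow from one construction, which confines $2N$ of the phases $T\omega_n(q)$ to prescribed half-periods. Let $\varphi_1=0$ and $\varphi_2=y=\phi$ with $\|\phi\|_0\le1$. For a positive integer $N$ put

$$
I=\{2N+1,\dots,4N\},\qquad d=\min_{n\in I,\ q\in Q}|(\phi,e_n)|,\qquad\zeta=\Big(\sum_{n\ge1}n^{-2}(\phi,s_n)^2\Big)^{1/2}.
$$

**Lemma 9.** *There are $c_5\ge1$ and $c_6>0$ with the following property. Suppose that $Q$ contains the closed ball of radius $R\in(0,1]$ about $r_0$, and that*

$$
N\ge c_5,\qquad RT\ge c_5N^{5/2},\qquad Td^2\ge c_5(\alpha RN^{5/2}+N),\qquad\alpha R^2\ge c_5\zeta. \tag{33}
$$

*Then for every $r$ with $\|r-r_0\|_1<RN^{-1/2}$, the functional $J_\alpha$ has a $c_6R$-separated set of at least $e^{N/8}$ local minimizers in the interior of $Q$. Each satisfies $J_\alpha(q)\ge J_\alpha(r)+\alpha(c_6R)^2$. For a dense set of such $r$, all of these minimizers are strict.*

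*Proof.* The constant $c_5$ is chosen last; no other constant in this proof depends on it.

*Step 1: the cells.* Let $\Delta=\kappa RN^{-3/2}$. For $t\in[-3\Delta,3\Delta]^I$ put

$$
h_t=-2\sum_{n\in I}t_n\cos2nx.
$$

Then $\|h_t\|_1\le C\kappa R$. Fix $\kappa\in(0,1]$ so that $\|h_t\|_1\le R/2$.

On each interval $\lambda_n(r_0)\pm[\Delta,2\Delta]$ with $n\in I$, the function $T\sqrt\lambda$ varies by at least $cT\Delta/N$. By (33) this exceeds $3\pi$. Hence the interval contains a subinterval of the form

$$
\Lambda_n^\pm=\big[(2k\pi/T)^2,\ ((2k+1)\pi/T)^2\big],\qquad k\in\mathbb N.
$$

Given signs $b=(b_n)_{2N<n\le3N}$, put $b_{n+N}=-b_n$ and define the weakly compact set

$$
Q_b=\{q:\ \|q-r_0\|_1\le R,\ \lambda_n(q)\in\Lambda_n^{b_n}\text{ for all }n\in I\}. \tag{34}
$$

By (17), $\lambda_n(r_0+h_t)=\lambda_n(r_0)+t_n+E_n(t)$, where $E_n$ is continuous and $|E_n(t)|\le CRN^{-2}\le\Delta$. Choose $\mu_n\in\Lambda_n^{b_n}$. The map $t\mapsto(\mu_n-\lambda_n(r_0)-E_n(t))_{n\in I}$ sends the cube $[-3\Delta,3\Delta]^I$ into itself, so by Brouwer's theorem it has a fixed point. Thus $Q_b$ contains a control within distance $R/2$ of $r_0$.

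Let $q=q_b$ minimize $J_\alpha$ on $Q_b$. We show that none of the constraints in (34) is active at $q$.

*Step 2: the ball constraint.* For every $p\in Q$, formula (14) and the inequality $A_p\ge-d^2/dx^2$ give

$$
\|u(\cdot,T;p)\|_0^2\le(A_p^{-1}\phi,\phi)\le\zeta^2\le1.
$$

Hence

$$
\big|J(p)-\|\phi\|_0^2\big|\le3\zeta\qquad(p\in Q). \tag{35}
$$

Comparison with the control from Step 1 yields $\|q-r\|_1^2\le(R/2+RN^{-1/2})^2+6\zeta/\alpha$. By (33), $\|q-r_0\|_1<R$.

*Step 3: the spectral constraints.* Put $h=q-r_0$. By (17) and (34),

$$
|\sqrt2\,\hat h_0-\hat h_{2n}|\le CRN^{-3/2}\qquad(n\in I).
$$

Since $\sum_{n\in I}\hat h_{2n}^2\le R^2N^{-2}$, some $n\in I$ has $|\hat h_{2n}|\le RN^{-3/2}$. It follows that $|\hat h_0|\le CRN^{-3/2}$, and then that $|\hat h_{2n}|\le CRN^{-3/2}$ for every $n\in I$. With $g_n$ from Lemma 2 at the control $q$, we obtain

$$
|(q-r,g_n)_1|\le CN^2|\hat h_{2n}|+CR+CN\|r-r_0\|_1\le CRN^{1/2}. \tag{36}
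$$

Suppose that $\lambda_n(q)$ is an endpoint of $\Lambda_n^{b_n}$. Then $\theta_n=\cos T\omega_n$ equals $1$ at the left endpoint and $-1$ at the right endpoint. By (14), $u_n=0$, $w_n=-(\phi,e_n)$, and $\dot u_n=\theta_n(\phi,e_n)$. For $v=\theta_ng_n$, only one term of the sum in (24) survives. By (18), (36), and the third condition in (33),

$$
(J_\alpha'(q),\theta_ng_n)_1\le-\frac{Td^2}{\lambda_n}+\frac CN+C\alpha RN^{1/2}<0. \tag{37}
$$

Let $v$ be the sum of $\theta_ng_n$ over all such endpoint indices. For each of them $\lambda_n'(q)v=\theta_n$, so the eigenvalue moves strictly into its interval. For small $\tau>0$, the control $q+\tau v$ therefore belongs to $Q_b$, and by (37) it has smaller cost than $q$. This is a contradiction.

Thus $q_b$ is an interior point of $Q_b$, and so it is a local minimizer of $J_\alpha$ in $W_2^1$.

*Step 4: separation.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. The usual greedy choice (the Gilbert–Varshamov argument) gives at least $e^{N/8}$ vectors that differ pairwise in at least $N/4$ places.

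Let $v=q_b-q_{b'}$ for two of these vectors, or let $v=q_b-r_0$. Subtract (17) for $n+N$ from (17) for $n$. The term with $\hat v_0$ cancels. Since $b_{n+N}=-b_n$, at least $N/4$ indices $n\in(2N,3N]$ satisfy

$$
2\Delta\le|\hat v_{2n}|+|\hat v_{2n+2N}|+CN^{-2}\|v\|_1.
$$

Squaring and summing gives $N\Delta^2\le CN^{-2}\|v\|_1^2$. That is, $\|v\|_1\ge3c_6R$ for a suitable $c_6$, which proves the separation.

For large $c_5$ we also get $\|q_b-r\|_1\ge2c_6R$. By (35) and (33),

$$
J_\alpha(q_b)-J_\alpha(r)\ge4\alpha(c_6R)^2-6\zeta\ge\alpha(c_6R)^2.
$$

*Step 5: strictness.* We use a standard generic uniqueness argument. The cells do not depend on $r$. For each $b$, the function

$$
r\mapsto\max_{q\in Q_b}\{2\alpha(q,r)_1-J(q)-\alpha\|q\|_1^2\}
$$

is convex and Lipschitz. Every minimizer $q$ of $J_\alpha$ on $Q_b$ gives a subgradient $2\alpha q$ of this function. By Mazur's theorem [12], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. For $r$ in the intersection of these finitely many sets, each cell has only one minimizer, and so each $q_b$ is a strict local minimizer. □

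*Proof of Theorem 7.* Let $\bar\varepsilon=\max\{\varepsilon,\varepsilon_*\}$. By (10),

$$
M=\Big(\frac T{\alpha\bar\varepsilon}\Big)^{2/7},\qquad\alpha\bar\varepsilon^2M=(\bar\varepsilon/\varepsilon_*)^{12/7}\ge1.
$$

Fix $H\ge\max\{1,1/c_6\}$ so large that $\frac12H^2(16c_5H)^{-2/7}\ge c_5$, and put $\varepsilon_0=R_0/H$. Choose

$$
r_0=\rho,\qquad R=H\bar\varepsilon,\qquad N=\lfloor(16c_5H)^{-2/7}M\rfloor,\qquad\phi=(2N)^{-1/2}\sum_{n\in I}s_n. \tag{38}
$$

Then $R\le R_0$ and $\zeta\le1/N$. If $M_0$ is large, then $N\ge c_5$ and, by (13), $d^2\ge1/(8N)$. The choices of $H$ and $N$ give

$$
\alpha R^2N\ge c_5,\qquad T\ge16c_5\alpha RN^{7/2}.
$$

The first inequality gives the last condition in (33), and the two together give the second condition. Finally, $Td^2\ge2c_5\alpha RN^{5/2}$ and $\alpha RN^{5/2}\ge\alpha R^2N^2\ge N$, which gives the third.

Lemma 9 now applies, with $r$ in its dense set. Since $c_6R\ge\varepsilon$ and $N\ge cM$, the theorem follows. □

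*Proof of Theorem 8.* Take $r_0=r$, choose $R\le1$ so that the closed ball of radius $R$ about $r$ lies in $Q$, and put $\varepsilon=c_6R$. Since $\zeta\le\|\phi\|_0\le C\delta$, both (7) and the last condition in (33) hold for small $\delta$.

In case (a), (13) gives $d\ge c\delta/(\sqrt N\log N)$ for large $N$. Take $N=\lfloor\beta'T^{2/7}(\log T)^{-4/7}\rfloor$.

In case (b), integration by parts gives $\lambda_n(x,e_n)=-\pi e_n'(\pi)+O(1)$. By (13), $d\ge c\delta/N$ for large $N$. Take $N=\lfloor\beta'T^{2/9}\rfloor$.

In both cases, if $\beta'>0$ is small in terms of $\alpha$, $\delta$, and $Q$, the first three conditions in (33) hold for all large $T$. Lemma 9 gives the result. □
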